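# Integer source conditions and minimaxity of the weighted discrepancy principle in Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a source condition of order $\nu$, the weighted discrepancy principle for Poisson inverse problems comes arbitrarily close to the rate that is minimax in white noise. A Poisson intensity must be non-negative, however, and we ask whether this rate is still minimax for every folding operator. We consider positivity-preserving operators with singular values of order $i^{-b}$, subject to an upper and a lower condition on the size of the noise. The answer is positive if and only if $\nu$ is an integer. For every such operator, no estimator beats the white noise rate of order $\lceil\nu\rceil$. For every non-integer $\nu$ there is an operator for which the minimax risk is smaller, by a power of the experiment size, than the white noise rate of order $\nu$. For that operator, all bounded spectral filters of positive qualification miss this gain, however their parameter is chosen. If $\lceil\nu\rceil>1+\max\{2b,1/(2b)\}$, its minimax rate is exactly that of order $\lceil\nu\rceil$: non-negativity rounds the smoothness up to the next integer.

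*Key words and phrases.* Discrepancy principle, minimax rates, Poisson inverse problems, positive operators, source conditions.

## 1. Introduction

Let $\mathcal K$ be a compact, injective operator from $H_1=L^2(\mu_X)$ to $H_2=L^2(\mu_Y)$, where both spaces are real and $\mu_Y$ is finite. Write its singular value decomposition (SVD) as $\mathcal Kv_i=\sigma_iu_i$, $\mathcal K^*u_i=\sigma_iv_i$, and put $\mu_i=\langle f,v_i\rangle$. In a Poisson inverse problem, $f$ is to be estimated from a Poisson process $\{Y_j\}$ with intensity $ng$ with respect to $\mu_Y$, where $g=\mathcal Kf$ and $n\to\infty$. The empirical coefficients $Z_i=n^{-1}\sum_ju_i(Y_j)$ satisfy

$$E(Z_i)=\sigma_i\mu_i,\qquad \operatorname{Var}(Z_i)=\langle g,u_i^2\rangle/n. \tag{1.1}$$

A filter $\{F_\alpha,\alpha>0\}$ gives the estimator $\hat f_\alpha=\sum_iF_\alpha(\sigma_i^2)\sigma_iZ_iv_i$. The weighted discrepancy principle (DP) of Szkutnik (2024), a development of Mika and Szkutnik (2021), chooses

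$$\alpha_n=\sup\Big\{\alpha:\sum_i\sigma_i^{2\gamma}\big(\sigma_i^2F_\alpha(\sigma_i^2)-1\big)^2Z_i^2<\frac{\tau}{n^2}\sum_j\sum_i\sigma_i^{2\gamma}u_i^2(Y_j)\Big\},$$

with fixed $\gamma,\tau>0$. Suppose that $f\neq0$ lies in the source set

$$\mathcal F_{\nu,\rho}=\{(\mathcal K^*\mathcal K)^{\nu/2}s:\|s\|\le\rho\}$$

and that $\sum_i\sigma_i^{2\gamma}\langle g,u_i^2\rangle<\infty$. Theorem 2.3 of Szkutnik (2024) then states that

$$\|\hat f_{\alpha_n}-f\|^2=\mathcal O_P\big(n^{-\nu/(\nu+\gamma+1)}\big) \tag{1.2}$$

for a class of filters that includes truncated SVD. If $\sigma_i\asymp i^{-b}$ and $\sup_i\langle g,u_i^2\rangle<\infty$, every $\gamma>1/(2b)$ is allowed, and the exponent in (1.2) approaches

$$r(\nu):=\frac{2b\nu}{2b\nu+2b+1}.$$

This is the minimax exponent over $\mathcal F_{\nu,\rho}$ in Gaussian white noise (Mair and Ruymgaart, 1996; Ding and Mathé, 2018). It is also known to be minimax in several particular Poisson problems. For these reasons the weighted DP is described as essentially minimax.

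The Poisson model, however, is defined only on

$$\mathcal F^+_{\nu,\rho}:=\{f\in\mathcal F_{\nu,\rho}:\mathcal Kf\ge0\}.$$

The bound (1.2) holds for abstract operators, whose singular functions may be very irregular. For such operators it is not clear how much of the source set survives the sign constraint.

The goal of this article is to decide whether $n^{-r(\nu)}$ is the minimax rate for *every* operator that preserves positivity, as physical folding operators do. We assume that $\sigma_i\asymp i^{-b}$ and that the noise is neither too large nor too small (Assumptions 1–3 below). The answer depends only on whether $\nu$ is an integer. If it is, the rate is minimax, and so the weighted DP is essentially minimax. If it is not, both conclusions fail for some operator.

The results are stated in Section 2. Section 3 contains examples, including the operator behind the negative result, and Section 4 a discussion. All proofs are in Section 5.

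The lower bounds known to us for indirectly observed densities and intensities rely on explicit singular functions or wavelets, whose size is used to keep the hypotheses non-negative. See Johnstone and Silverman (1990, 1991) for tomography and stereology, Dudek and Szkutnik (2008) and Szkutnik (2010) for the Spektor-Lord-Willis problem, and Kroll (2019) for circular deconvolution. Our lower bound uses no such information. It combines the global entropy method of Yang and Barron (1999) with the splitting of a source element into its positive and negative parts.

That non-negativity can act like sparsity goes back at least to Donoho et al. (1992). Jiang et al. (2015) show that it affects minimax rates in sparse, finite-dimensional Poisson problems, and Clason et al. (2018) survey its use in deterministic regularization. Our construction borrows two ideas. One is the use of anchor coordinates in non-negative factorization (Arora et al., 2012). The other is the use of tridiagonal matrices to separate integer from fractional powers of non-negative matrices (Johnson et al., 2011). The resulting gap between linear and nonlinear estimation is of the kind found by Donoho and Johnstone (1998) for Besov balls. We have not found the dependence of Poisson minimax rates on the integrality of $\nu$ in the literature.

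## 2. Minimax rates and spectral filter estimators

Fix $b,\nu,\rho>0$, and let

$$R_n:=\inf_{\hat f}\ \sup_{f\in\mathcal F^+_{\nu,\rho}}E\big(\|\hat f-f\|^2\big).$$

In applications one often knows that $f\ge0$, and not just $\mathcal Kf\ge0$. All statements and proofs below remain valid if $\mathcal F^+_{\nu,\rho}$ is replaced throughout by $\{f\in\mathcal F_{\nu,\rho}:f\ge0\}$.

**Assumption 1:** $\mathcal K$ maps non-negative functions to non-negative functions, and $\sigma_i\asymp i^{-b}$.

The other two assumptions rule out changes of the rate that are caused by the size of the noise. The first bounds the variances in (1.1).

**Assumption 2:** $\langle\mathcal Kf,u_i^2\rangle$ is bounded uniformly in $i$ and $f\in\mathcal F^+_{\nu,\rho}$.

**Assumption 3:** There is a non-negative $f_0\in\mathcal F_{\nu,\rho}$ such that $g_0=\mathcal Kf_0>0$ almost everywhere and $g_0^{-1/2}\mathcal K(\mathcal K^*\mathcal K)^{1/2}:H_1\to H_2$ is compact with singular values $O(i^{-2b})$.

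Assumption 2 holds if the intensities, or the $u_i$, are uniformly bounded. Assumption 3 holds if $g_0$ is bounded away from zero. It also allows $g_0$ to have zeros, as it does in the stereological examples of Section 3.

**Theorem 2.1.** *Let Assumptions 1 and 3 hold, and put $k=\lceil\nu\rceil$.*

1. *There is $c>0$ such that $R_n\ge cn^{-r(k)}$ for all large $n$.*
2. *For any estimators $\hat f_n$ and any $\delta_n=o(n^{-r(k)})$, the set of $f$ for which $\|\hat f_n-f\|^2=\mathcal O_P(\delta_n)$ is of the first category in the compact set $\mathcal F^+_{\nu,\rho}$.*
3. *If Assumption 2 holds as well, then $R_n=O(n^{-r(\nu)})$. In particular, $R_n\asymp n^{-r(\nu)}$ for integer $\nu$.*

Part 2 concerns the same mode of convergence as (1.2), namely convergence in probability at a fixed signal.

For non-integer $\nu$ there is a gap between the two bounds, and the next theorem shows that it is not an artifact of the proof. Recall that a filter is *bounded* if $|F_\alpha(\lambda)|\le C_F/\alpha$. It has *positive qualification* if, for some $\eta>0$ and all small $\alpha$,

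$$\sup_{0<\lambda\le\sigma_1^2}\lambda^\eta|\lambda F_\alpha(\lambda)-1|\le C\alpha^\eta.$$

All filters covered by (1.2) have both properties.

**Theorem 2.2.** *For every $b>0$ and every integer $k\ge1$ there are probability measures $\mu_X,\mu_Y$ and a compact, injective operator $\mathcal K$, with $\mathcal K1$ and $\mathcal K^*1$ constant, such that the following holds. For all $\nu\in(k-1,k)$ and $\rho>0$, Assumptions 1–3 are satisfied, and:*

1. *$R_n=O(n^{-r})$ for some $r>r(\nu)$.*
2. *If $k>1+1/(2b)$, then $R_n=O\big(n^{-r(k)}+n^{-\nu/(\nu+1)}\log n\big)$. In particular,*
$$R_n\asymp n^{-r(\lceil\nu\rceil)}\quad\text{whenever}\quad k>1+\max\{2b,1/(2b)\}.$$
3. *There is a non-negative $f\in\mathcal F_{\nu,\rho}$ with the following property. For every bounded filter of positive qualification and every $r>r(\nu)$, we have $n^r\inf_{\alpha>0}\|\hat f_\alpha-f\|^2\to\infty$ in probability along a subsequence of $n$.*

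Thus, for large $k$, the minimax exponent of this operator is constant on $(k-1,k)$, and the lower bound of Theorem 2.1 cannot be improved. Part 3 applies to every parameter choice rule, including one that knows $f$.

**Definition 2.3.** The weighted DP is *essentially minimax* for $\mathcal K$ if, whenever $R_n=O(n^{-r})$ and $r'<r$, there are $\gamma>0$ and a bounded filter of positive qualification such that $\|\hat f_{\alpha_n}-f\|^2=\mathcal O_P(n^{-r'})$ for every non-zero $f\in\mathcal F^+_{\nu,\rho}$.

**Corollary 2.4.** *For any $b,\nu,\rho>0$, the following are equivalent:*

- *(a) $\nu$ is an integer;*
- *(b) $R_n\asymp n^{-r(\nu)}$ for every $\mathcal K$ that satisfies Assumptions 1–3;*
- *(c) the weighted DP is essentially minimax for every $\mathcal K$ that satisfies Assumptions 1–3.*

## 3. Examples

**Convolutions.** Let $\mathcal K$ be convolution with a probability measure on a compact metrizable abelian group with Haar measure. Suppose that its Fourier coefficients do not vanish and that their moduli, arranged in decreasing order, are $\asymp i^{-b}$. The $u_i$ can be chosen bounded by $\sqrt2$, and $f_0$ can be chosen constant. Assumptions 1–3 therefore hold, even when the source set contains unbounded functions.

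**Two stereological problems.** We use the dominating measures and SVDs given in Szkutnik (2024, Sec. 3). In the Spektor-Lord-Willis (SLW) problem,

$$d\mu_Y=y\,dy,\qquad\sigma_i=\frac{2}{\pi(2i-1)},\qquad u_i(y)=2\cos\big[(2i-1)\pi y^2/2\big].$$

In Wicksell's problem,

$$d\mu_Y=\frac4\pi(1-y^2)^{1/2}dy,\qquad\sigma_i=\frac{\pi}{8i^{1/2}},\qquad u_i=U_{2i-1},$$

where $U_j$ is the Chebyshev polynomial of the second kind. In both cases $y\in[0,1]$, the operator preserves positivity and $v_1\ge0$.

**Proposition 3.1.** *Assumptions 1–3 hold for all $\nu,\rho>0$ in the SLW problem, with $b=1$, and in Wicksell's problem, with $b=1/2$.*

For integer $\nu$, Theorem 2.1 thus gives the familiar rates $n^{-2\nu/(2\nu+3)}$ and $n^{-\nu/(\nu+2)}$.

**An operator that rounds the smoothness up.** Let $V_j\subset L^2[0,1]$ consist of the functions that are constant on dyadic intervals of length $2^{-j}$, and let $E_j$ be the orthogonal projection onto $V_j$. Put $Q_0=E_0$ and $Q_j=E_j-E_{j-1}$, and let $W_j$ be the range of $Q_j$. The operator

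$$B:=\sum_{j\ge0}2^{-bj}Q_j=(1-2^{-b})\sum_{j\ge0}2^{-bj}E_j$$

preserves positivity and has singular values $\asymp i^{-b}$.

Let $L$ be the even number in $\{k+1,k+2\}$, and set

$$a_J=\exp(-2^J),\qquad t_J=a_J^J.$$

Consider a graph with two adjacent *core* vertices, $-1$ and $0$. For each $J\ge1$, attach to $0$ a *chain* with vertices $(J,1),\dots,(J,L)$. Let $\mathcal H$ be the Hilbert space of families $z=(z_\omega)$ indexed by the vertices, with $z_{-1},z_0\in L^2[0,1]$, $z_{J,l}\in V_J$ and $\sum_\omega\|z_\omega\|^2<\infty$. With the convention $z_{J,L+1}=0$, define

$$\begin{aligned}
(Tz)_{-1}&=Bz_0, & (Tz)_0&=Bz_{-1}+\sum_Ja_Jz_{J,1},\\
(Tz)_{J,1}&=a_JE_Jz_0+t_Jz_{J,2},\qquad & (Tz)_{J,l}&=t_J(z_{J,l-1}+z_{J,l+1}),\quad 2\le l\le L.
\end{aligned}\tag{3.1}$$

The operator $T$ is self-adjoint and preserves componentwise non-negativity. It is compact and injective by Lemma 5.2.

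Give $(J,l)$ the parity of $l$, and give the core vertices their own parities. Let $H_1$ consist of the vectors supported on vertices with the parity of $k$, and put $H_2=H_1^\perp$. Then $T$ interchanges $H_1$ and $H_2$. We take

$$\mathcal K=T|_{H_1},\qquad\text{so that}\quad\mathcal K^*=T|_{H_2},\qquad(\mathcal K^*\mathcal K)^{\nu/2}=|T|^\nu|_{H_1}.$$

Denote by $x$ the core vertex that belongs to $H_1$, and by $y$ the other one.

It remains to choose the measures. On vectors with constant components, $T$ acts as a compact symmetric matrix with non-negative entries and a connected graph. Its largest eigenvalue $\lambda>0$ therefore has a strictly positive eigenvector $p=(p_\omega)$. The eigenvalue equation gives $\lambda p_{J,1}\ge a_Jp_0$ and $\lambda p_{J,l}\ge t_Jp_{J,l-1}$, so

$$p_{J,l}\ge c\,a_Jt_J^{l-1}. \tag{3.2}$$

The parts $p^{(1)}\in H_1$ and $p^{(2)}\in H_2$ of $p$ have equal norms, which we take to be one.

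To each vertex $\omega$ assign a copy of $[0,1]$ with $p_\omega^2$ times Lebesgue measure. On chain $J$, use the $\sigma$-field of dyadic intervals of length $2^{-J}$. Identify $z$ with the function equal to $z_\omega/p_\omega$ on copy $\omega$. This identification is unitary and preserves order. It turns $H_1$ and $H_2$ into $L^2$ spaces over probability measures, with $\mathcal K1=\lambda$ and $\mathcal K^*1=\lambda$.

We keep working with the coordinates $z_\omega$. In them, the expected number of observed points in a measurable subset $I$ of copy $\omega$ is $np_\omega\int_Ig_\omega$. Unless a measure is indicated, integrals over $[0,1]$ are with respect to Lebesgue measure.

The idea of the construction is as follows. The chains have very small weights, so they hardly change the spectrum, but $g$ has to be non-negative on them. If $\nu>k-1$, the component $g_{J,k+1}$ is, up to a positive factor and a small error, equal to $B^{-k}E_Jf_x$. The sign constraint thus applies to a $k$-th order "derivative" of $f$. A non-negative function with bounded integral is bounded in $L^1$. Hence $f$ has smoothness of order $k$ in $L^1$, although it has only order $\nu$ in $L^2$.

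## 4. Discussion and conclusions

For integer $\nu$, the optimality of the weighted DP needs no separate lower bound for each folding operator. It is enough to check Assumptions 1–3. The reason is that the source set of integer order is the image of a ball under a product of the positivity-preserving operators $\mathcal K$ and $\mathcal K^*$. Theorem 2.2 shows that the resulting lower bound cannot be interpolated between consecutive integers.

The operator in Theorem 2.2 is artificial, and we do not suggest that stereological or tomographic operators behave like it. It shows that a general optimality theorem for non-integer $\nu$ needs a further hypothesis. For $\nu\ge1$, one sufficient hypothesis is

$$\mathcal F_{\nu,1}\subset C\big(\mathcal F^+_{\nu,\rho}-\mathcal F^+_{\nu,\rho}\big)\quad\text{for some }C.$$

Under it, the proof of Lemma 5.1 works with $\nu$ in place of $k$, after a change of constants.

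The equivalence in Corollary 2.4 holds for all $b$ and $\nu$. The largest possible gain from non-negativity, on the other hand, has been identified only when $k>1+1/(2b)$ and $\nu/(\nu+1)>r(k)$. For $b=1$ this means $\nu>4/3$, and for $b=1/2$ it means $\nu>2$. In the remaining non-integer cases we prove that a polynomial gain is possible, but we do not determine its best exponent. The estimator used for Theorem 2.2 depends on $\nu$ and $\rho$, and adaptive versions of it are not studied here.

## 5. Proofs

Constants $c,C$ may depend on the operator, $\nu$, $\rho$ and the filter. They do not depend on $n$, on the indices $i,j,J$, or on the signal, except in Step 4 below, where one signal is fixed. We write $s_i(\cdot)$ for singular values and $\|\cdot\|_q$ for the norm of $L^q[0,1]$.

**Lemma 5.1.** *Let Assumptions 1 and 3 hold, and let $k=\lceil\nu\rceil$. There is $c>0$ such that, for all large $n$, all $f_1\in\mathcal F^+_{\nu,\rho}$, all $t\in(0,1]$ and every estimator $\hat f$,*

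$$\sup_{f\in(1-t)f_1+t\mathcal F^+_{\nu,\rho}}\mathrm P_f\big(\|\hat f-f\|^2\ge ct^2n^{-r(k)}\big)\ge\frac12.$$

*Proof.* Put $M=(\mathcal K^*\mathcal K)^{k/2}$ if $k$ is even, and $M=(\mathcal K^*\mathcal K)^{(k-1)/2}\mathcal K^*$ if $k$ is odd. By duality, $\mathcal K^*$ preserves positivity, and hence so does $M$. Also, $M$ maps the unit ball onto $\mathcal F_{k,1}$.

Let $\mathcal G=\{Ms:s\ge0,\ \|s\|\le1\}$. Writing $s=s_+-s_-$, we get

$$\mathcal G\subset\mathcal F_{k,1}\subset\mathcal G-\mathcal G. \tag{5.1}$$

The elements of $\mathcal G$ are non-negative, and $\kappa\mathcal G\subset\mathcal F^+_{\nu,\rho}$ with $\kappa=\rho\sigma_1^{\nu-k}$.

Fix an integer $m\ge3$, and put $\beta=b(k+1)$. Assumption 3 and the inequality $s_{2i-1}(A_1A_2)\le s_i(A_1)s_i(A_2)$ give

$$s_i\big(g_0^{-1/2}\mathcal K(\mathcal K^*\mathcal K)^{k/2}\big)\le C_0i^{-\beta}.$$

Set $d=C_0m^{-\beta}$. The set $g_0^{-1/2}\mathcal K\mathcal F_{k,1}$ lies within distance $d$ of an $m$-dimensional ellipsoid $\mathcal E$ with semi-axes $C_0i^{-\beta}\ge d$. Balls of radius $d/2$ around a $d$-separated subset of $\mathcal E$ are disjoint and contained in $\frac32\mathcal E$. By comparison of volumes, such a subset has at most $3^m(m^m/m!)^\beta\le(3e^\beta)^m$ points. Therefore $g_0^{-1/2}\mathcal K\mathcal F_{k,1}$ can be covered by $(3e^\beta)^m$ balls of radius $2d$.

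Next, put $\eta=(3e^{\beta+1})^{-2}$ and $\epsilon=\eta\sigma_m^k/2$. Let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\mathcal G$. By (5.1), the balls of radius $2\epsilon$ around $\mathcal N-\mathcal N$ cover $\mathcal F_{k,1}$. This set contains the ball of radius $\sigma_m^k$ in $\operatorname{Span}(v_1,\dots,v_m)$. Comparing volumes again gives $|\mathcal N|^2\ge\eta^{-m}$, that is, $|\mathcal N|\ge(3e^{\beta+1})^m$.

By the pigeonhole principle, there is $\mathcal N'\subset\mathcal N$ with $|\mathcal N'|\ge e^m$ and

$$\|h-h'\|\ge\epsilon,\qquad\|g_0^{-1/2}\mathcal K(h-h')\|\le4d$$

for all distinct $h,h'\in\mathcal N'$. Define

$$f_h=(1-t)f_1+t(f_0+\kappa h)/2,\qquad h\in\mathcal N'.$$

These signals belong to $(1-t)f_1+t\mathcal F^+_{\nu,\rho}$, are $t\kappa\epsilon/2$-separated, and satisfy $\mathcal Kf_h\ge tg_0/2$.

The Kullback-Leibler divergence between Poisson processes with intensities $ng$ and $ng'$ is

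$$n\int\big(g\log(g/g')-g+g'\big)\,d\mu_Y\le n\int(g-g')^2/g'\,d\mu_Y.$$

For any two of our signals it is therefore at most $8\kappa^2nd^2$. This is at most $m/4$ if $m=\lceil Dn^{1/(2\beta+1)}\rceil$ with a large constant $D$. By Fano's inequality (Yu, 1997, Lemma 3),

$$\max_{h\in\mathcal N'}\mathrm P_{f_h}\big(\|\hat f-f_h\|\ge t\kappa\epsilon/4\big)\ge1-\frac{m/4+\log2}{m}\ge\frac12.$$

Finally, $\epsilon^2\asymp m^{-2bk}\asymp n^{-r(k)}$. $\square$

**Proof of Theorem 2.1.** Part 1 follows from Lemma 5.1 with $t=1$.

For part 2, note that the set in question is contained in the union, over integers $N$, of

$$\mathcal A_N=\big\{f\in\mathcal F^+_{\nu,\rho}:\mathrm P_f(\|\hat f_n-f\|^2\le N\delta_n)\ge3/4\text{ for all }n\ge N\big\}.$$

For fixed $n$, the total variation distance between $\mathrm P_f$ and $\mathrm P_{f'}$ is at most $n\int|\mathcal K(f-f')|\,d\mu_Y\le Cn\|f-f'\|$. Hence, if $f$ is a limit of points of $\mathcal A_N$ and $n\ge N$, then

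$$\mathrm P_f\big(\|\hat f_n-f\|\le(N\delta_n)^{1/2}+\epsilon\big)\ge3/4\quad\text{for every }\epsilon>0.$$

So $\mathcal A_N$ is closed. If it had an interior point $f_1$ relative to $\mathcal F^+_{\nu,\rho}$, it would contain $(1-t)f_1+t\mathcal F^+_{\nu,\rho}$ for some $t>0$. This contradicts Lemma 5.1 as soon as $N\delta_n<ct^2n^{-r(k)}$. Thus each $\mathcal A_N$ is nowhere dense.

For part 3, use (1.1) and Assumption 2. The estimator $\sum_{i\le m}\sigma_i^{-1}Z_iv_i$ has risk at most $Cm^{2b+1}/n+\rho^2\sigma_m^{2\nu}$. Take $m\asymp n^{1/(2b\nu+2b+1)}$. $\square$

We now turn to the operator (3.1). The subspace of $\mathcal H$ in which all components lie in $W_j$ will be called *block $j$*. Its components on the chains $J<j$ vanish. The orthogonal projection onto block $j$ is $Q_j$, applied componentwise.

Write $T=T_0+S$, where $T_0$ contains the two terms of (3.1) that involve $B$. Both $T_0$ and $S$ leave every block invariant.

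**Lemma 5.2.** *The operator $T$ is compact and injective, and $\mathcal K$ satisfies Assumption 1. On block $j$, the norm of $S$ is at most $Ca_j$ and that of $T$ is at most $C2^{-bj}$. Moreover, $\mathcal K$ has an SVD with the following properties.*

1. *Each pair $u_i,v_i$ lies in a single block $j$. Also, $u_i=(c_\omega\psi)_\omega$, where $\sum_\omega c_\omega^2=1$ and $\psi$ belongs to the Walsh basis of $W_j$, so that $\psi^2=1$.*
2. *Block $j$ contains $\dim W_j$ pairs, called principal, one for each $\psi$. They have a common singular value in $[2^{-bj},C2^{-bj}]$ and common coefficients $c_\omega$, with $1-c_y^2\le C2^{2bj}a_j^2$.*
3. *Call the other pairs minor. For $0<\zeta\le1/2$, at most $C\log(1/\zeta)$ of them, in all blocks together, have $\sigma_i\ge\zeta$.*

*Proof.* Write $S=\sum_JS_J$, where $S_J$ contains the terms with the weights $a_J$ and $t_J$. The operator $S_J$ has norm at most $3a_J$ and rank at most $(L+1)2^J$, and it vanishes on the blocks $j>J$. This gives the stated norm bounds, as well as

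$$s_i(S)\le Ce^{-ci}. \tag{5.2}$$

In particular, $T$ is compact. Since $B$ is a compression of $\mathcal K$, we have $\sigma_i\ge s_i(B)$. Weyl's inequality gives $\sigma_{2i-1}\le s_i(B)+s_i(S)$. Hence $\sigma_i\asymp i^{-b}$.

Suppose that $Tz=0$. The equation at $-1$ gives $z_0=0$. The equations at $(J,1),(J,3),\dots$ then give $z_{J,2}=z_{J,4}=\dots=z_{J,L}=0$. Since $L$ is even, the equations at $(J,L),(J,L-2),\dots$ give $z_{J,L-1}=\dots=z_{J,1}=0$. The equation at $0$ now gives $z_{-1}=0$. So $T$ is injective.

On block $j$ we have $\mathcal K=\mathcal K_j\otimes Id_{W_j}$ for a scalar matrix $\mathcal K_j$. Tensoring an SVD of $\mathcal K_j$ with the Walsh basis gives part 1.

The matrix $\mathcal K_j$ is the sum of a rank-one matrix, whose only non-zero entry is $2^{-bj}$ in position $(y,x)$, and the corresponding part $\mathcal S_j$ of $S$. Let the principal pairs be those that come from the first singular pair of $\mathcal K_j$. Their singular value lies in $[2^{-bj},2^{-bj}+Ca_j]$. Outside the vertex $y$ we have $u_i=\sigma_i^{-1}Sv_i$, which proves part 2.

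Finally, $s_{i+1}(\mathcal K_j)\le s_i(\mathcal S_j)$. So the number of minor singular values that are at least $\zeta$ does not exceed the number of singular values of $S$ that are at least $\zeta$. Part 3 follows from (5.2). $\square$

The next lemma is where the sign constraint is used.

**Lemma 5.3.** *Let $\nu=k-1+\theta$ with $\theta\in(0,1)$, and let $f\in\mathcal F_{\nu,\rho}$. There is a unique $z\in\mathcal H$ with $f=T^{k-1}z$. With $\pi_J:=B^{-1}E_Jz_{-1}\in V_J$, one has*

$$\|z_{J,1}-a_J\pi_J\|+\sum_{l=2}^L\|z_{J,l}\|\le Ct_J^\theta,\qquad\|f_{J,l}\|\le Ca_J^\theta. \tag{5.3}$$

*If, in addition, $g=\mathcal Kf\ge0$, then*

$$\|Q_jf_x\|_1\le C_12^{-bkj}\quad(j\ge1),\qquad\int g_\omega\le Cp_\omega\quad\text{for all }\omega. \tag{5.4}$$

*Proof.* Write $f=|T|^\nu s$ with $\|s\|\le\rho$, and put $z=(\operatorname{sgn}T)^{k-1}|T|^\theta s$. Then $f=T^{k-1}z$ and $\|z\|\le C$. Uniqueness follows from the injectivity of $T$. By the spectral theorem and Hölder's inequality, for every $\phi\in\mathcal H$,

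$$|\langle z,\phi\rangle|+|\langle f,\phi\rangle|\le C\big\||T|^\theta\phi\big\|\le C\|\phi\|^{1-\theta}\|T\phi\|^\theta. \tag{5.5}$$

If $\phi$ is supported on a single vertex $(J,l)$, then $\|T\phi\|\le2a_J\|\phi\|$. For $l\ge2$ we even have $\|T\phi\|\le2t_J\|\phi\|$. This gives the bounds on $f_{J,l}$, and on $z_{J,l}$ for $l\ge2$.

For the remaining bound in (5.3), take $w\in V_J$. Let $\phi$ have the component $w$ at $(J,1)$, the component $-a_JB^{-1}w$ at $-1$, and no others. The two contributions to $(T\phi)_0$ cancel, so $\|T\phi\|=t_J\|w\|$. Moreover,

$$\|\phi\|\le(1+a_J2^{bJ})\|w\|\le C\|w\|,\qquad\langle z,\phi\rangle=\langle z_{J,1}-a_J\pi_J,w\rangle.$$

An application of (5.5) completes the proof of (5.3).

Now let $g=T^kz\ge0$. A walk of length $k$ that starts at $(J,k+1)$ stays in its chain and uses only edges of weight $t_J$. Exactly one such walk ends at $(J,1)$. Therefore

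$$0\le t_J^{-k}g_{J,k+1}=z_{J,1}+\sum_{l=2}^LN_lz_{J,l},$$

where $0\le N_l\le2^k$ counts the walks that end at $(J,l)$. By (5.3), $\pi_J$ differs from a non-negative function by at most $Ct_J^\theta/a_J$ in $L^2$. The sequence $t_J^\theta/a_J=a_J^{J\theta-1}$ is bounded, and $\int\pi_J=\int z_{-1}$. Hence

$$\|\pi_J\|_1=\int\pi_J+2\|(\pi_J)_-\|_1\le C.$$

It follows that $\|Q_jz_{-1}\|_1=2^{-bj}\|Q_j\pi_j\|_1\le C2^{-bj}$.

By Lemma 5.2, the vector $Q_jf=T^{k-1}Q_jz$ differs from $T_0^{k-1}Q_jz$ by at most $Ca_j$ in norm. The component of $T_0^{k-1}Q_jz$ at $x$ is $2^{-b(k-1)j}Q_jz_{-1}$. Since $a_j\le C2^{-bkj}$, the first bound in (5.4) follows.

For the second bound, (5.3) gives $|\int z_{J,l}|\le Ca_J$ for all $l$. Induction on $i$ in (3.1) then yields

$$\Big|\int(T^iz)_{J,l}\Big|\le Ca_Jt_J^{\min\{i,\,l-1\}},\qquad0\le i\le k.$$

The chain vertices that belong to $H_2$ have $l\le k+1$. Taking $i=k$ and using (3.2), we get $\int g_{J,l}\le Cp_{J,l}$. The bound at the core vertex $y$ follows from $\|g\|\le C$. $\square$

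**Proof of Theorem 2.2.** Assumption 1 holds by Lemma 5.2. Assumption 3 holds with $f_0$ a small multiple of $p^{(1)}$, because $g_0$ is then a constant function on the observation space. For $u_i=(c_\omega\psi)_\omega$, we have by (5.4)

$$n\operatorname{Var}(Z_i)=\sum_\omega c_\omega^2\,p_\omega^{-1}\int g_\omega\le C, \tag{5.6}$$

which is Assumption 2.

To prove parts 1 and 2, we estimate $f$ block by block. Let $j_0\le j_1$ be the largest integers with

$$2^{j_0}\le n^{1/(2bk+2b+1)},\qquad2^{j_1}\le n^d,$$

where $d\in(1/(2bk+2b+1),1]$ will be chosen later. Put $\epsilon_j=2^{(b+1/2)j}n^{-1/2}$. Then

$$\epsilon_{j_0}\asymp2^{-bkj_0}\asymp n^{-r(k)/2}. \tag{5.7}$$

*Step 1: the blocks $j\le j_0$.* Put $\zeta=n^{-1/(2\nu+2)}$. In these blocks, estimate $\mu_i$ by $Z_i/\sigma_i$ for all principal pairs and for the minor pairs with $\sigma_i\ge\zeta$. Estimate the other coefficients by zero. By Lemma 5.2 and (5.6), the risk in these blocks is at most

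$$C\epsilon_{j_0}^2+\frac{C\log n}{n\zeta^2}+\rho^2\zeta^{2\nu}\le C\big(n^{-r(k)}+n^{-\nu/(\nu+1)}\log n\big). \tag{5.8}$$

*Step 2: the blocks $j>j_0$.* Estimate all chain components in these blocks by zero. Only the chains $J>j_0$ are involved. By (5.3), the squared error is at most $C\sum_{J>j_0}a_J^{2\theta}$, which tends to zero faster than any power of $n$.

Estimate $Q_jf_x$ by zero for $j>j_1$. Since $\|Q_jf\|\le C2^{-b\nu j}$, this costs at most $C2^{-2b\nu j_1}$.

Now let $j_0<j\le j_1$. For a dyadic interval $I$ of length $2^{-j}$, let $N_I$ be the number of points observed in $I$ on copy $y$. Let $\hat g_j$ be the function equal to $2^jN_I/(np_y)$ on $I$. Its expectation is $E_jg_y$. We estimate $Q_jf_x$ by the $L^2$ projection $\hat h_j$ of $2^{bj}Q_j\hat g_j$ onto the closed convex set

$$\{h\in W_j:\|h\|_1\le C_12^{-bkj}\},$$

which contains $Q_jf_x$ by (5.4).

Let $q\ge4$ be an even integer such that $\|g_y\|_{q/2}$ is bounded over $\mathcal F^+_{\nu,\rho}$. The value $q=4$ always qualifies. A Poisson variable with mean $\Lambda$ has $q$-th central moment at most $C_q(\Lambda^{q/2}+\Lambda)$. Since $2^j\le n$, this gives

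$$E\big(\|\hat g_j-E_jg_y\|_q^q\big)\le C(2^j/n)^{q/2}\|g_y\|_{q/2}^{q/2}+C(2^j/n)^{q-1}\|g_y\|_1\le C(2^j/n)^{q/2}.$$

By Lemma 5.2, the function $Q_jg_y-2^{-bj}Q_jf_x\in W_j$ has $L^2$ norm at most $Ca_j$. Its supremum norm is thus at most $C2^{j/2}a_j$, and $a_j\le Cn^{-1/2}$ for $j>j_0$. Since $Q_j$ has norm at most 2 on $L^q$, the error $\xi_j:=2^{bj}Q_j\hat g_j-Q_jf_x$ satisfies

$$E\big(\|\xi_j\|_q^q\big)\le C\epsilon_j^q.$$

Put $\Delta_j=\hat h_j-Q_jf_x$. The projection property and Hölder's inequality give

$$\|\Delta_j\|_2^2\le\langle\xi_j,\Delta_j\rangle\le\|\xi_j\|_q\,\|\Delta_j\|_1^{1-2/q}\,\|\Delta_j\|_2^{2/q}.$$

Using $\|\Delta_j\|_1\le2C_12^{-bkj}$ and Jensen's inequality, we obtain

$$E\big(\|\Delta_j\|_2^2\big)\le CD_j,\qquad D_j:=\epsilon_j^{q/(q-1)}\,2^{-bkj(q-2)/(q-1)}.$$

The sequence $(D_j)$ is geometric, and $D_{j_0}\asymp n^{-r(k)}$ by (5.7). Together with (5.8), this shows that

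$$R_n\le C\Big(n^{-r(k)}+n^{-\nu/(\nu+1)}\log n+\sum_{j=j_0}^{j_1}D_j+2^{-2b\nu j_1}\Big). \tag{5.9}$$

*Step 3: the choice of $q$ and $d$.* For part 1, take $q=4$. The sum in (5.9) is at most $C\max\{D_{j_0},D_{j_1}\}\log n$. At $d=d_0:=1/(2b\nu+2b+1)$ one has $\epsilon_{j_1}\asymp2^{-b\nu j_1}\asymp n^{-r(\nu)/2}$, and hence

$$D_{j_1}\asymp n^{-r(\nu)-2b(k-\nu)d_0/3}.$$

The exponents depend continuously on $d$. For $d$ slightly larger than $d_0$, both $D_{j_1}$ and $2^{-2b\nu j_1}$ are therefore $O(n^{-r})$ with some $r>r(\nu)$. Since $r(k)$ and $\nu/(\nu+1)$ also exceed $r(\nu)$, part 1 follows.

For part 2, we have $b\nu>b(k-1)>1/2$, so

$$\|g_y\|_\infty\le\sum_j2^{j/2}\|Q_jg\|\le C\sum_j2^{j(1/2-b\nu-b)}\le C.$$

Thus every even $q\ge4$ is allowed. Since $bk>b+1/2$, we may choose $q$ with $bk(q-2)>(b+1/2)q$. Then $(D_j)$ decreases geometrically, and the sum in (5.9) is $O(n^{-r(k)})$. With $d=1$, the last term in (5.9) is $O(n^{-1})$. This proves the upper bound in part 2.

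If also $k>1+2b$, then $\nu(1+1/(2b))>k$, which is equivalent to $\nu/(\nu+1)>r(k)$. Hence $R_n=O(n^{-r(k)})$, and Theorem 2.1 gives the matching lower bound.

*Step 4: proof of part 3.* Let $e_{J,l}\in\mathcal H$ have the constant component 1 at $(J,l)$ and no others. Define

$$z=\sum_JJ^{-2}t_J^\theta\,e_{J,L-1},\qquad h=T^{k-1}z=\sum_JJ^{-2}t_J^{\theta-1}\,T^ke_{J,L}.$$

Then $h\ge0$, and $h\in H_1$ because $L-1$ is odd. We have

$$\big\||T|^{1-\theta}e_{J,L}\big\|\le\|Te_{J,L}\|^{1-\theta}=t_J^{1-\theta},$$

so $h$ satisfies the source condition of order $\nu$ with radius $\sum_JJ^{-2}$.

On the other hand, $h$ satisfies no source condition of order $k-1+\theta'$ with $\theta<\theta'<1$. Otherwise (5.3), in which now $\pi_J=0$, would give $J^{-2}t_J^\theta\le Ct_J^{\theta'}$ for all $J$, which is false.

Take $f=c_0(p^{(1)}+h)$, with $c_0>0$ so small that $f\in\mathcal F_{\nu,\rho}$. This signal is non-negative and lies in block 0, and $g_y$ is a positive constant.

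Given $r>r(\nu)$, choose $\nu'\in(\nu,k)$ with $r(\nu')<r$. The singular values in block 0 decay exponentially by Lemma 5.2. If $|\mu_i|<\sigma_i^{\nu'}$ held for all but finitely many $i$, then $f$, and hence $h$, would satisfy source conditions of all orders below $\nu'$. So there are infinitely many $i$ with $|\mu_i|\ge\sigma_i^{\nu'}$. Let $i\to\infty$ along these indices, and take

$$n=\big\lceil\sigma_i^{-(2\nu'+2+1/b)}\big\rceil,\qquad\text{so that}\quad\sigma_i^{2\nu'}\asymp n^{-r(\nu')}.$$

It is enough to show that, with probability tending to one, $\|\hat f_\alpha-f\|^2\ge c\sigma_i^{2\nu'}$ simultaneously for all $\alpha>0$.

*Large $\alpha$.* Since $n^{-1/2}=o(\sigma_i|\mu_i|)$, it follows from (5.6) that $|Z_i|\le2\sigma_i|\mu_i|$ with probability tending to one. On this event, every $\alpha\ge4C_F\sigma_i^2$ gives $|F_\alpha(\sigma_i^2)\sigma_iZ_i|\le|\mu_i|/2$. Hence $\|\hat f_\alpha-f\|^2\ge\sigma_i^{2\nu'}/4$.

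*Small $\alpha$.* By positive qualification, there is a constant $D$ such that $\sigma^2F_\alpha(\sigma^2)\ge1/2$ whenever $\alpha$ is small and $D\alpha\le\sigma^2\le\sigma_1^2$. Let $j$ be the largest integer with $2^{-2bj}\ge4DC_F\sigma_i^2$. Then $2^{-bj}\asymp\sigma_i$, $j\to\infty$ and $2^j/n\to0$.

Let $\mathcal I$ be the index set of the principal pairs in block $j$. The signal has no component in this block. For all $\alpha<4C_F\sigma_i^2$ we therefore have

$$\|\hat f_\alpha-f\|^2\ge c\,\sigma_i^{-2}\sum_{i'\in\mathcal I}Z_{i'}^2. \tag{5.10}$$

The vector $(Z_{i'})_{i'\in\mathcal I}$ is the sum of two parts. The first is $c_y$ times the vector of Walsh coefficients of $Q_j\hat g_j$. The second comes from the chains and is centered. By (5.4) and Lemma 5.2, its expected squared norm is at most $C2^j(1-c_y^2)/n=o(2^j/n)$.

In the Haar basis,

$$\|Q_j\hat g_j\|^2=\frac{2^{j-1}}{(np_y)^2}\sum(N_I-N_{I'})^2,$$

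where the sum runs over the $2^{j-1}$ pairs of sibling intervals. The counts are independent Poisson variables with the common mean $\Lambda=np_yg_y2^{-j}\to\infty$. Each summand has mean $2\Lambda$ and variance $8\Lambda^2+2\Lambda$. By Chebyshev's inequality,

$$\|Q_j\hat g_j\|^2=(1+o_P(1))\,\frac{2^{j-1}g_y}{np_y}.$$

Since $c_y^2\to1$, the right-hand side of (5.10) is, with probability tending to one, at least

$$c\,\sigma_i^{-2}\,2^j/n\asymp\sigma_i^{-2-1/b}/n\asymp\sigma_i^{2\nu'}.$$

This proves part 3. $\square$

**Proof of Corollary 2.4.** Let $\nu$ be an integer. Then (b) is part 3 of Theorem 2.1. Consequently, $R_n=O(n^{-r})$ forces $r\le r(\nu)$. Assumptions 1 and 2 give $\sum_i\sigma_i^{2\gamma}\langle g,u_i^2\rangle<\infty$ for every $\gamma>1/(2b)$. So (c) follows from (1.2), with the truncated SVD filter and $\gamma$ close enough to $1/(2b)$.

If $\nu$ is not an integer, take the operator of Theorem 2.2 with $k=\lceil\nu\rceil$. Part 1 of that theorem contradicts (b), and parts 1 and 3 together contradict (c). $\square$

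**Proof of Proposition 3.1.** Assumption 1 is clear. Introduce the variable $t\in[0,\pi/2]$ as follows.

- In the SLW problem, put $t=\pi(1-y^2)/2$. Then $d\mu_Y=dt/\pi$ and $u_i=\pm2\sin(m_it)$, with $m_i=2i-1$.
- In Wicksell's problem, put $y=\sin t$. Then $d\mu_Y=4\pi^{-1}\cos^2t\,dt$ and $u_i=\pm\sin(m_it)/\cos t$, with $m_i=2i$.

Assumption 2 holds in the SLW problem because $|u_i|\le2$. In Wicksell's problem, $|u_j|\le\min\{2j,1/\cos t\}$, so $\int_0^{\pi/2}|u_j|\,dt\le C\log(j+1)$. Hence

$$\langle g,u_i^2\rangle\le\frac4\pi\int_0^{\pi/2}g\,dt\le C\sum_j\sigma_j|\mu_j|\log(j+1)\le C\rho\Big(\sum_j\sigma_j^{2+2\nu}\log^2(j+1)\Big)^{1/2}<\infty.$$

For Assumption 3, let $f_0$ be a small positive multiple of $v_1$. In both problems $g_0$ is then proportional to $\sin t$, and

$$\big\|g_0^{-1/2}\mathcal K(\mathcal K^*\mathcal K)^{1/2}s\big\|^2\le C\int_0^{\pi/2}\frac{h(t)^2}{t}\,dt,\qquad h(t)=\sum_i\pm\sigma_i^2\langle s,v_i\rangle\sin(m_it).$$

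The functions $\cos(m_it)$ are orthogonal on $[0,\pi/2]$, and $\sigma_i^2m_i\le Ci^{1-2b}\le C$. Therefore $\int h'^2\le C\|s\|^2$. As $h(t)^2\le t\int h'^2$, the operator is bounded.

Now fix $J$ and restrict $s$ by $2J$ linear conditions. First, require $\langle s,v_i\rangle=0$ for $i\le J$. This gives $\int h'^2\le CJ^{2-4b}\|s\|^2$. Second, require $h(y_j)=0$ at the points $y_j=(\pi/2)(j/J)^2$, $1\le j\le J$, and put $y_0=0$. By the Cauchy-Schwarz inequality,

$$\int_{y_{j-1}}^{y_j}\frac{h(t)^2}{t}\,dt\le\frac{(y_j-y_{j-1})^2}{y_j}\int_{y_{j-1}}^{y_j}h'^2\le\frac{2\pi}{J^2}\int_{y_{j-1}}^{y_j}h'^2.$$

Summing over $j$, we see that the operator has norm at most $CJ^{-2b}$ on a subspace of codimension at most $2J$. It is therefore compact, with singular values $O(i^{-2b})$. $\square$

## References

Arora, S., Ge, R., and Moitra, A. Learning topic models – going beyond SVD. In *Proc. 53rd IEEE Symposium on Foundations of Computer Science*, pp. 1–10 (2012).

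Clason, C., Kaltenbacher, B., and Resmerita, E. Regularization of ill-posed problems with non-negative solutions. arXiv:1805.01722 (2018).

Ding, L. and Mathé, P. Minimax rates for statistical inverse problems under general source conditions. *Comput. Methods Appl. Math.*, **18** (4) (2018).

Donoho, D. L. and Johnstone, I. M. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26** (3), 879–921 (1998).

Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B*, **54** (1), 41–81 (1992).

Dudek, A. and Szkutnik, Z. Minimax unfolding of the spheres size distribution from linear sections. *Statist. Sinica*, **18** (3), 1063–1080 (2008).

Jiang, X., Raskutti, G., and Willett, R. Minimax optimal rates for Poisson inverse problems with physical constraints. *IEEE Trans. Inform. Theory*, **61** (8), 4458–4474 (2015).

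Johnson, C. R., Lins, B., and Walch, O. The critical exponent for continuous conventional powers of doubly nonnegative matrices. *Linear Algebra Appl.*, **435** (9), 2175–2182 (2011).

Johnstone, I. M. and Silverman, B. W. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, **18** (1), 251–280 (1990).

Johnstone, I. M. and Silverman, B. W. Discretization effects in statistical inverse problems. *J. Complexity*, **7** (1), 1–34 (1991).

Kroll, M. Nonparametric intensity estimation from noisy observations of a Poisson process under unknown error distribution. *Metrika*, **82** (8), 961–990 (2019).

Mair, B. A. and Ruymgaart, F. H. Statistical inverse estimation in Hilbert scales. *SIAM J. Appl. Math.*, **56** (5), 1424–1444 (1996).

Mika, G. and Szkutnik, Z. Towards adaptivity via a new discrepancy principle for Poisson inverse problems. *Electron. J. Stat.*, **15** (1), 2029–2059 (2021).

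Szkutnik, Z. A note on minimax rates of convergence in the Spektor-Lord-Willis problem. *Opuscula Math.*, **30** (2010).

Szkutnik, Z. Weighted discrepancy principle and optimal adaptivity in Poisson inverse problems. *ALEA Lat. Am. J. Probab. Math. Stat.*, **21**, 1101–1122 (2024).

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27** (5), 1564–1599 (1999).

Yu, B. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pp. 423–435. Springer, New York (1997).
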